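\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\pri}{\mathsf{priority}}
\newcommand{\run}{\mathsf{run}}

\title{Cache-Oblivious Learning-Augmented Search Trees\\ with the Optimal Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cao, Stepin and Chen gave a learning-augmented B-tree that reaches an item of predicted weight $w_x$ in $O(\log_B(1/w_x))$ block transfers, provided that the block size $B$ is known and at least polylogarithmic in the number $n$ of items. We remove both assumptions and determine the best leading constant. We store a single treap in $O(n)$ words, without knowledge of $B$, so that an access costs
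\[
(\log_2 e+\eps)\log_B\min\{1/w_x,\,n\}+O(1)
\]
expected transfers for all $B\ge B_0(\eps)$ at once. Smaller block sizes lose only a constant factor. Insertions and deletions cost $O(1+\log_B n)$, and less among heavy items. Changing a prediction from $w$ to $w'$ costs $O(1+|\log_B(w'/w)|)$. No bound is amortized, and the memory representation can be made unique. The constant $\log_2e\approx1.443$ is optimal for every access distribution of entropy $\omega(\log\log n)$, and it drops to $1$ if $B$ is known. The main tool is a van Emde Boas layout realized by linear probing with a hierarchical hash function.
\end{abstract}

\section{Introduction}

A learning-augmented search tree receives a predicted access probability $w_x$ for each item $x$ and tries to make likely items cheap to reach. Lin, Luo and Woodruff~\cite{LLW} used the predictions as treap priorities. Chen, Cao, Stepin and Chen~\cite{CCSC} handled all distributions with the composite priority $-\lfloor\log\log(1/w_x)\rfloor+U(0,1)$, which gives expected depth $O(\log(1/w_x))$ (their Theorem~2.4). Their external-memory version (Theorem~3.1) has access cost $O(\frac1\alpha\log_B(1/w_x))$ when $B=\Omega(\ln^{1/(1-\alpha)}n)$.

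That version is built for one block size, whereas a machine has several. It excludes small blocks, such as cache lines. It also leaves the leading constant unspecified. The constant matters here, because for $w_x=n^{-1/2}$ the entire benefit of the prediction is a factor of two. We therefore ask three questions.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\begin{itemize}
\item Can one linear-space tree exploit predictions at every block size simultaneously?
\item What is the smallest possible constant in front of $\log_B(1/w_x)$?
\item Can this constant be kept while items and predictions change?
\end{itemize}}}
\end{center}

Such a tree exists, the constant is $\log_2e$, and it can be kept under fast updates. Bender et al.~\cite{Cost} identified this constant for static sets with uniform weights. To our knowledge, it had not been attained with $O(\log_Bn)$ updates even for uniform weights.

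\subsection{Overview}

\paragraph{Sampled Tiers.}
As in~\cite{CCSC}, an integer tier decides the priority and a uniform number breaks ties. In their tree a search may pay for the full size of every tier it crosses. We let light items enter the early tiers by random sampling. These samples cut each later tier into short intervals, so the costs of the tiers telescope. We also shift the tier boundaries randomly, so that a small change of a prediction rarely changes the tier.

\paragraph{A Layout by Hashing.}
Each tier is decomposed recursively into connected pieces. We do not give the pieces disjoint memory. Each piece gets a random offset within a somewhat larger window belonging to the enclosing piece. Windows overlap freely, and linear probing resolves collisions. Pieces remain local, the table has linear size, and an update moves $O(1)$ records in expectation. A random scale for the decomposition gives the factor $\log_2e$.

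\medskip
Our results are the following.
\begin{itemize}
\item A dynamic cache-oblivious treap with the bounds stated in the abstract (Theorem~\ref{thm:main}).
\item Static optimality and robustness with the same constant, also when the frequencies are learned online without an oracle (Section~\ref{sec:static}).
\item A matching lower bound for each individual distribution of sufficient entropy (Section~\ref{sec:lower}).
\end{itemize}
The cost bounds are expectations against an oblivious adversary. We claim no efficient range scans, splits or joins.

\subsection{Related Work}

Weighted search trees predate learned predictions. Biased search trees~\cite{BST} have depth $O(\log(W/w_x))$ for total weight $W$, and weighted treaps~\cite{SA} have expected depth at most $1+2\ln(W/w_x)$. Our update bounds are base-$B$ analogues of theirs. Golin et al.~\cite{Golin} maintain depth $\log_2(W/w_x)+O(1)$ when weights are access counts. That is fewer comparisons than we use; the quantity we optimize is block transfers. The robust bound $O(\log\min\{1/w_x,n\})$ appears in~\cite{ZKH,GSZ}. Goyal, Sridhar and Zheng~\cite{GSZ} obtain it by raising small predictions to about $1/n$, as we do, and they also study history independence.

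For known $B$, the biased $(a,b)$-trees of Feigenbaum and Tarjan~\cite{FT} have depth $O(\log_B(W/w_x))$ but may occupy $\Theta(n)$ blocks. Rysgaard and Wild~\cite{RW} obtain this order of search cost in $O(n/B)$ blocks, with insertions and deletions in $O(\log_Bn)$ regardless of the weights. Both allow the total weight to vary freely, while we follow~\cite{CCSC} in keeping it bounded. Uniquely represented block treaps for uniform weights and known $B$ are given in~\cite{Golovin,SS}.

In the cache-oblivious model~\cite{FLPR}, dynamic dictionaries achieve $O(\log_Bn)$ per operation~\cite{BDF,BCR}, and the working-set bound is also known up to a constant factor~\cite{BK}. Bender et al.~\cite{Cost} proved that cache-oblivious searching needs $\log_2e\cdot\log_Bn$ transfers asymptotically. They matched this with a static layout placed randomly in memory. Our lower bound adapts their idea of averaging over block sizes.

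We use several other known ideas. The tiers are computed from the statistic of priority sampling~\cite{DLT}, which is close to the weighted priorities of~\cite{SA}. Grouping the bottom of a tree into parts of polylogarithmic size is standard indirection~\cite{BDF}. Canonical linear probing is from~\cite{AK,BG}, its analysis by moments of interval loads follows~\cite{PPR}, and randomized resizing is from~\cite{Hartline}. Randomly shifted geometric scales are common in online algorithms.

\section{Cache-Oblivious Learning-Augmented Treaps}

Memory is an array of words, divided into blocks of $B$ words. A word holds a key, a real number or $\Theta(\log n)$ bits. The algorithm does not know $B$. The cache holds a sufficiently large constant number of blocks and uses optimal replacement. The \emph{cost} of an operation is its number of block transfers, starting from an empty cache. We write $\log$ for $\log_2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameter $\eps$ and on nothing else.

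A \emph{treap} is the binary search tree (BST) in which each node has larger priority than its children. A \emph{query} $q$ is an item or a gap between items. We write $x^-$ and $x^+$ for the gaps next to $x$, and $[y,q]$ for the set of items between $y$ and $q$, inclusive. We use these standard facts.

\begin{lemma}[\cite{SA}]\label{lem:treap}
\begin{enumerate}
\item[(a)] An item $y$ is on the search path of $q$ exactly when it has the largest priority in $[y,q]$.
\item[(b)] A treap on at most $R$ items with i.i.d.\ continuous priorities has height $O(\log R)$ with probability at least $1-R^{-2}$.
\end{enumerate}
\end{lemma}

Treaps are updated by the usual rotations. An insertion of $x$ walks down and up the search path of its gap. A deletion or priority change walks along the search paths of $x^-$ and $x^+$. A priority change goes no deeper than the first nodes whose priority is below both priorities of $x$. In all cases there are $O(1)$ monotone walks, and $O(1)$ further nodes are in use at any time.

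\begin{theorem}[Cache-Oblivious Learning-Augmented Treap]\label{thm:main}
Fix $\eps\in(0,1)$. A dynamic set of $n$ items with scores $w_x>0$, satisfying $\sum_xw_x\le1$ at all times, can be maintained as a treap in $O(n)$ consecutive words so that the following hold in expectation for every $B\ge2$. Here $c_B=\log e+\eps$ for $B\ge B_0(\eps)$, and $c_B=O(1)$ for smaller $B$.
\begin{enumerate}
\item Accessing $x$ costs at most $c_B\log_B\min\{1/w_x,n\}+O(1)$. The depth of $x$ is at most $(2+\eps)\ln\min\{1/w_x,n\}+O(1)$. The same holds for an unsuccessful search, using the smaller score of its two neighbors.
\item Inserting or deleting $x$ costs $O(1+\log_B\min\{1/w^*,n\})$, where $w^*$ is the smallest score among $x$ and its two neighbors.
\item Given a pointer to $x$, changing its score from $w$ to $w'$ costs $O(1+|\log_B(w'/w)|)$.
\item Construction from a sorted list costs $O(n)$.
\end{enumerate}
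If one block size $B^*\ge B_0$ is known, we can instead have $c_{B^*}=1+\eps$, and $c_B=2+\eps$ for all other $B\ge B_0$. If the random values of each item are read from a fixed random function of its key, the memory content depends only on the current items and scores and on the initial randomness.
\end{theorem}

Scores with $\sum_xw_x=O(1)$ can be divided by a constant, which adds $O(1)$ to the bounds. Part~2 involves the neighbors, whereas the insertion bound stated in~\cite{CCSC} involves only $w_x$. Some further dependence is necessary: locating a new key among $n$ keys by comparisons costs $\Omega(\log_Bn)$ in the worst case, whatever its own score.

\paragraph{Proof Plan.}
Lemma~\ref{lem:tiers} shows that a search sees only a short interval of each tier. Lemma~\ref{lem:probe} shows that linear probing tolerates hierarchically correlated addresses. We use it to store one tier so that searching an interval of $k$ items costs about $\log e\cdot\log_Bk$ (Lemma~\ref{lem:walk}) and updates move few records (Lemma~\ref{lem:update}). Lemma~\ref{lem:path} adds up the tiers. Throughout, $\gamma\in(0,1/4]$ is a small constant depending on $\eps$, and $\phi,\psi,\theta$ are independent uniform numbers in $[0,1)$, drawn once.

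\subsection{Composite Priorities with Sampled Tiers}

Let $\bar n$ be the smallest number of the form $2^{i+\psi}$, $i\in\mathbb Z$, that is at least $n$. Thus $n\le\bar n<2n$. Define
\[
v_x=\max\{w_x,1/\bar n\},\qquad N_t=\min\bigl\{\bar n,\,2^{(1+\gamma)^{t+\phi}}\bigr\}\quad(0\le t\le t^*),
\]
where $t^*$ is the first index with $N_{t^*}=\bar n$. Put $N_{-1}=1$. Each item has independent uniform values $U_x,\delta_x\in(0,1)$, and its tier and priority are
\begin{equation}\label{eq:priority}
\tau_x=\min\{t\ge0:U_x\le v_xN_t\},\qquad \pri_x=-\tau_x+\delta_x .
\end{equation}
When $U_x/v_x>2$, this says $\tau_x=\lceil\log_{1+\gamma}\log(U_x/v_x)-\phi\rceil$. Let $\T$ be the resulting treap and $S_t$ the set of items of tier $t$. Since $\sum_xv_x\le2$, we have $\E|S_t|\le2N_t$ for fixed $\phi,\psi$.

For a query $q$, let $I_t$ be the set of $y\in S_t$ such that $[y,q]$ contains no item of smaller tier. Tiers do not decrease along the search path of $q$. By Lemma~\ref{lem:treap}(a), the tier-$t$ part of this path consists of those $y\in I_t$ that have the largest $\delta$ in $S_t\cap[y,q]$.

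\begin{lemma}\label{lem:tiers}
Fix $\phi,\psi$, and $U_x$ for at most one item $x$. For every $q$ and $t$, $\E\log(1+|I_t|)\le\log(N_t/N_{t-1})+2$.
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to prove $\E[1+|I_t|]\le4N_t/N_{t-1}$. For $t=0$ the left side is at most $2+2N_0$.

For $t\ge1$, set aside $x$ and $q$, and condition on which other items have tier at most $t$. Each such item $y$ independently has tier below $t$ with probability
\[
\frac{\min\{1,v_yN_{t-1}\}}{\min\{1,v_yN_t\}}\ge\frac{N_{t-1}}{N_t}.
\]
Scan these items outward from $q$. On each side, at most $N_t/N_{t-1}-1$ of them precede the first one of smaller tier, in expectation. Counting $x$ and $q$ again gives $\E[1+|I_t|]\le1+2N_t/N_{t-1}$.
\end{proof}

\subsection{Linear Probing with Clustered Addresses}

Put $\eta=\gamma/(1+2\gamma)$. In this subsection and the next, $R\ge16$ is a power of two and $S$ is a fixed set of at most $R/8$ items, stored in a cyclic table of $R$ cells.

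\begin{definition}[Cluster Tree]
A \emph{cluster tree} is a rooted tree with leaf set $S$. Each internal node has a \emph{width}, which is a power of two. The root has width $R$, and widths strictly decrease downward. A non-root node of width $D$ has at most $D^{1-\eta}$ leaves below it.

Every child of a node of width $D$ has an independent uniform \emph{offset} in $\{0,\dots,D-1\}$. The \emph{home} of an item is the sum of the offsets on its path, modulo $R$.
\end{definition}

Place the items in increasing key order, each in the first free cell at or after its home. A \emph{run} is a maximal arc of occupied cells. An item $y$ lies in the run containing its home; let $\run(y)$ be the length of this run.

\begin{lemma}\label{lem:probe}
For every cluster tree, item $y$ and $m\ge1$, $\Pr[\run(y)\ge m]=O(e^{-\Omega(m^\eta)})$.
\end{lemma}
\begin{proof}
Condition on the offsets on the path of $y$. A run of length exactly $m$ contains the homes of $m$ items. Fix one of the $m$ arcs $J$ of length $m$ that contain the home of $y$, and let $X$ count the items whose home is in $J$.

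Suppose that the offsets on the paths of $y_0=y,y_1,\dots,y_{i-1}$ have been revealed. For any other item $z$, let $C$ be its lowest ancestor on a revealed path, and let $D$ be the width of $C$. The offset of the child of $C$ toward $z$ is unrevealed. Hence the home of $z$ is in $J$ with conditional probability at most $\min\{1,m/D\}$.

The items for which $C$ is the root contribute at most $|S|m/R\le m/8$ to the conditional mean of $X$. Widths on a path are distinct, so the leaf and the other non-root nodes of one revealed path contribute at most
\[
1+\sum_{D=1,2,4,\dots}D^{1-\eta}\min\{1,m/D\}\le c\,m^{1-\eta}
\]
for a constant $c$. The conditional mean of $X$ is therefore at most $m/8+ic\,m^{1-\eta}$.

Write $X^{i-1}$ as a sum, over tuples $(y_1,\dots,y_{i-1})$, of the indicator that all their homes are in $J$. Applying the last bound to each tuple gives
\[
\E X^i\le(m/8+ic\,m^{1-\eta})\,\E X^{i-1}.
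\]
For $p=\lfloor m^\eta/(4c)\rfloor$ we obtain $\E X^p\le(m/2)^p$, and so $\Pr[X\ge m]\le2^{-p}$. Thus $\Pr[\run(y)=m]\le m2^{-p}$. Summing over all lengths from $m$ upward proves the lemma.
\end{proof}

\subsection{The Layout of One Tier}\label{sec:tier}

Let $\T_S$ be the treap on $S$ with priorities $\delta_y$. The \emph{level} of $y$ is $h_y=\log\frac1{1-\delta_y}$, so $\Pr[h_y\ge a]=2^{-a}$. Put $f=2\log\log R$. Call $y$ \emph{low} if $h_y<f$ and \emph{high} otherwise. Define
\[
\lambda_j=2^{j+\theta}\quad(j\ge0),\qquad K(\lambda)=\lfloor2^{(1+\gamma)\lambda}\rfloor,\qquad D(\lambda)=2^{\lceil(1+2\gamma)\lambda\rceil}.
\]

\begin{definition}[Bands, Pieces and Clusters]
The \emph{low band} is $[0,f)$, and it has \emph{thickness} $f$. The \emph{bands of order $j$} are the nonempty sets $[i\lambda_j,(i+1)\lambda_j)\cap[f,\infty)$ for integers $i\ge0$; each is assigned thickness $\lambda_j$. A \emph{piece} of a band is a connected component of the subgraph of $\T_S$ induced by the items whose level is in the band. A piece of thickness $\lambda$ is \emph{oversized} if it has more than $K(\lambda)$ items. It is a \emph{cluster} of width $D(\lambda)$ if it is not oversized and $D(\lambda)<R$.
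\end{definition}

Equivalently, a piece consists of all items of the band that lie between two consecutive items above the band (or an end of $S$). Pieces of different orders count as different even when they are equal as sets.

Every piece of order $j$ lies in one of order $j+1$. Also $D(\lambda_j)<D(\lambda_{j+1})$ and $K(\lambda)\le D(\lambda)^{1-\eta}$. So the clusters, with a root and the items added, form a cluster tree. This tree depends only on $\theta$ and the levels.

For each width $D$ equal to $R$, or of the form $D(f)$ or $D(\lambda_j)$ and below $R$, each item $y$ carries an independent uniform value $\xi_{y,D}\in\{0,\dots,D-1\}$. A node of the cluster tree uses the offset $\xi_{y,D}$, where $y$ is its top item in $\T_S$ and $D$ is the width of its parent. Two nodes with the same top item are nested, so their parents have different widths. Hence all offsets are independent, and Lemma~\ref{lem:probe} applies \emph{conditionally on $\theta$ and all levels}.

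\paragraph{Records.}
A table cell holds the record of one item $y$: its key, score, random values and home, and its parent and child pointers in both $\T$ and $\T_S$. For each piece containing $y$ with $D(\lambda)<R$, the record also has two counters. They count the items of the piece in the left and in the right subtree of $y$ in $\T_S$, truncated at $K(\lambda)+1$. A counter can be computed from the record of the corresponding child. The counters of the top item tell whether the piece has fewer than, exactly, or more than $K(\lambda)+1$ items.

Since the $\lambda_j$ grow geometrically, the offsets and counters of an item take $O(\log R)$ bits. We will have $R=O(n)$, so a record takes $\kappa=O(1)$ words. Moving a record and repairing the pointers to it takes $O(1)$ memory accesses.

\medskip
For a query $q$ and a band $\beta$, let $P_\beta(q)$ be the set of $y\in S$ with $h_y\in\beta$ such that no item of $S\cap[y,q]$ is above $\beta$. This set is empty or a piece.

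\begin{lemma}\label{lem:size}
Let $P=P_\beta(q)$, where $\beta$ has thickness $\lambda$. Then $\E|P|=O(2^\lambda)$ and $\E\bigl[|P|^2\,\mathbf 1_{|P|>K(\lambda)}\bigr]=O(2^{-2\lambda})$. Both bounds also hold given the level of one item.
\end{lemma}
\begin{proof}
Set aside $q$ and the given item. Scan outward from $q$ over the items whose level is in or above $\beta$. Each is independently above $\beta$ with probability at least $2^{-\lambda}$. So $|P|$ is at most $2$ plus two geometric variables, and $\Pr[|P|>u]=O(\exp(-u2^{-\lambda}/2))$. This gives the first bound. Summing the tail bounds the second expectation by $2^{O(\lambda)}\exp(-\Omega(2^{\gamma\lambda}))=O(2^{-2\lambda})$.
\end{proof}

\begin{lemma}[Searching an Interval]\label{lem:walk}
Fix a query $q$ and a set $I\subseteq S$ of $k$ items such that $S\cap[y,q]\subseteq I$ for all $y\in I$. Let $\pi$ list, by decreasing level, the items $y\in I$ that have the largest level in $S\cap[y,q]$. Wherever the table starts in memory, visiting $\pi$ has expected cost at most
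\[
c'_B\log_B(1+k)+O(\log(2+\log_BR)),
\]
where $c'_B=(1+4\gamma)\log e$ for $B\ge B_0$, and $c'_B=O(1)$ otherwise. The bound also covers visiting any subsequence of $\pi$, in either direction.
\end{lemma}
\begin{proof}
The $d$-th item of $I$ on either side of $q$ is on $\pi$ with probability at most $1/d$. Thus
\begin{equation}\label{eq:length}
\E|\pi|\le2\ln(1+k)+O(1).
\end{equation}
This settles $B<B_0$. If $\kappa R\le B$, the whole table meets at most two blocks. So assume $B\ge B_0$ and $\kappa R>B$. Put
\[
b=\frac{\log B}{1+3\gamma},\qquad A=D(b)=\Theta\bigl(B^{(1+2\gamma)/(1+3\gamma)}\bigr).
\]
For large $B_0$ we have $b\ge2$ and $3\kappa A\le B$, and hence $3A<R$. Fix $\theta$ for now.

\emph{Stray items.} Call $y$ \emph{stray} if $\run(y)>A$. Given the levels, this has probability $O(1/B)$ by Lemma~\ref{lem:probe}. We pay two transfers for each stray item of $\pi$. The expected total is $O((1+\log(1+k))/B)$.

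\emph{One band.} Let $\beta$ have thickness at most $b$. The items of $\pi$ in $\beta$ are consecutive on $\pi$ and belong to $P=P_\beta(q)$. Suppose there is at least one. If $P$ is oversized, we pay $2|P|$.

Otherwise $P$ is a cluster of width at most $A$. Let $\alpha$ be the sum of the offsets from the root down to $P$. Given the levels, $\alpha$ is uniform modulo $R$. The offsets below $P$ on any path add up to less than $2A$. So all non-stray items of $P$ lie in the arc of $3A$ cells starting at $\alpha$. This arc meets at most four blocks, even if it wraps around. There are $O(R/B)$ cells in which a block or the table ends, and the arc contains each with probability $3A/R$. It therefore lies in a single block except with probability $O(A/B)$. Given the levels, the expected cost of the band is at most $1+O(A/B)$.

\emph{High items.} Use the bands of the largest order $j$ with $\lambda:=\lambda_j\le b$, so that $\lambda>b/2$. Let $p_i$ be the probability that $\pi$ meets the band with index $i$. Then $p_i\le\min\{1,k2^{-i\lambda}\}$, and
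\[
\sum_ip_i\le\sum_i\sqrt{p_i}\le\frac{\log(1+k)}\lambda+O(1).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:size}, the expected payment for an oversized piece in band $i$ is $O(2^{-\lambda}\sqrt{p_i})$. So the high items cost at most
\[
\bigl(1+O(A/B+2^{-b/2})\bigr)\frac{\log(1+k)}{\lambda}+O(1).
\]
Now average over $\theta$. The number $\log(b/\lambda)$ is uniform in $[0,1)$, so
\begin{equation}\label{eq:loge}
\E\Bigl[\frac1\lambda\Bigr]=\frac1b\int_0^12^u\,du=\frac{(1+3\gamma)\log e}{\log B}.
\end{equation}
For large $B_0$, the high and stray items together cost at most $c'_B\log_B(1+k)+O(1)$.

\emph{Low items.} If $f\le b$, the low band costs $O(1)$ by the one-band argument and Lemma~\ref{lem:size}. If $f>b$, we pay separately for each low item on $\pi$. Their expected number is at most
\[
1+2\sum_{d\ge1}\frac{(1-2^{-f})^d}{d}=O(f).
\]
In this case $\log B=O(\log\log R)$. Hence $\log_BR=\Omega(\log R/\log\log R)$ and $f=O(\log(2+\log_BR))$.

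All these payments also cover a subsequence of $\pi$ in either direction, using $O(1)$ blocks of cache.
\end{proof}

\begin{lemma}[Updating a Tier]\label{lem:update}
For fixed $R$, inserting an item $x$ into $S$ or deleting it has expected cost $O(1+\log_BR)$ and moves $O(1)$ records in expectation. The table can be built from the sorted items with $O(R)$ expected memory accesses.
\end{lemma}
\begin{proof}
We first update $\T_S$ and its counters without moving any record. A new record waits in scratch space. Subtrees hanging off the update paths do not change, so the counters can be recomputed bottom-up along these paths. By Lemma~\ref{lem:walk} with $I=S$, applied to the old layout, this costs $O(1+\log_BR)$. We show that the remaining work takes $O(1)$ expected memory accesses.

\emph{Which homes change.} In the version of $\T_S$ that contains $x$, let $Y$ consist of $x$ and the following items:
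\begin{enumerate}
\item[(i)] each piece containing $x$ that has $D(\lambda)<R$ and exactly $K(\lambda)+1$ items;
\item[(ii)] the piece of $x$, if $x$ is low and is its top item;
\item[(iii)] the low pieces adjacent to $x$ in key order, if $x$ is high;
\item[(iv)] the high descendants of $x$.
\end{enumerate}
The home of an item is determined by which of its pieces are clusters and by their top items. Consider removing $x$. Bands above $h_x$ are unaffected. In a band containing $h_x$, one piece loses $x$. It becomes a cluster only in case (i), and its top item changes only in case (ii) or (iv). In a band $\beta$ below $h_x$, the pieces $P_\beta(x^-)$ and $P_\beta(x^+)$ merge, and their items are covered by (iii) or (iv). So items outside $Y$ keep their homes.

\emph{The size of $Y$.} Given $h_x$, Lemma~\ref{lem:size} bounds the expected contribution of (i) by $O(2^{-2f}+\sum_j2^{-2\lambda_j})=O(1)$. Given the set of low items, a low item is the top of its piece $P$ with probability $1/|P|$, so (ii) contributes at most $1$. Case (iii) contributes $2^{-f}\cdot O(2^f)$. The $d$-th item on one side of $x$ is in (iv) only if it is high and $x$ is above the $d-1$ items between them. This has probability $2^{-f}/d$. Finally, $Y$ has high members only if $x$ is high. Since $2^{-f}=1/\log^2R$,
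\[
\E|Y|=O(1),\qquad\E|Y_{\mathrm{high}}|=O(1/\log R),
\]
where $Y_{\mathrm{high}}$ is the set of high members of $Y$.

\emph{Computing the homes.} Let $H$ be the larger height of the two versions of $\T_S$. If $x$ is low, the top of its piece is read during the walks above. If $x$ is high, the relevant tops are found with $O(H)$ accesses. We list $Y$ by traversals from these tops and from $x$; for a deletion we do so before removing $x$. The new homes in a low piece are computed by one traversal from its new top. The new home of a high item is computed by walking to the root. The total is $O(|Y|+H|Y_{\mathrm{high}}|)$ accesses. Its expectation is $O(1)$ by Lemma~\ref{lem:treap}(b), since $H,|Y|\le R$ always.

\emph{Moving the records.} Take the members of $Y$ out of the table one at a time. Then put back those that remain in $S$, using their new homes. After each step, restore the canonical placement by placing the items of the affected run again in key order. This takes $O(r^2)$ accesses for a run of length $r$. The set of occupied cells is monotone in the multiset of homes. Hence, when $y$ is removed, $r$ is at most $\run(y)$ in the old table, and when $y$ is put back, $r$ is at most $\run(y)$ in the new table. The set $Y$ depends only on $\theta$ and the levels. Given these, $\E[\run(y)^2]=O(1)$ in both tables by Lemma~\ref{lem:probe}. The expected work is thus $O(\E|Y|)=O(1)$.

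\emph{Construction.} Build $\T_S$ by the usual linear-time stack algorithm, and compute the counters bottom-up. Computing all homes as above takes $O(|S|)$ accesses, plus $O(H)$ per high item. Placing an item takes $O(1)$ expected accesses. The expected total is $O(R)$.
\end{proof}

\subsection{Combining the Tiers}

Store each $S_t$ as in Section~\ref{sec:tier}, in a table whose size $R_t$ is the least power of two that is at least $8\max\{|S_t|,8N_t\}$. Memory begins with a directory of sizes, addresses and roots. The tables follow in the order $t^*,t^*-1,\dots,0$, and $O(n)$ words of scratch space come last. Scratch space and vacated cells are erased after use.

Let $\Lambda_t=\kappa\sum_{s\le t}R_s$. For $1\le t<t^*$ we have $N_t\ge2^\gamma N_{t-1}$, so $\sum_{s\le t}N_s=O(N_t)$ for every $t\le t^*$. The total space is therefore $O(n+\bar n)=O(n)$ for every outcome of the randomness.

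Fix $\phi,\psi$ and at most one $U_x$. Apart from $x$, the number $|S_t|$ is a sum of independent indicators with mean at most $2N_t$. Chernoff's bound, the second moment of this sum, and Minkowski's inequality give
\begin{equation}\label{eq:tables}
\Pr[|S_t|>8N_t]\le e^{-\Omega(N_t)},\qquad\E R_t^2=O(N_t^2),\qquad\E\Lambda_t^2=O(N_t^2).
\end{equation}

\begin{lemma}\label{lem:path}
Fix $\phi,\psi$, and $U_x$ for at most one item $x$. For every query $q$ and $s\le t^*$, walking the part of the search path of $q$ in tiers $0,\dots,s$ has expected cost at most $(c'_B+\gamma)\log_BN_s+O(1)$.
\end{lemma}
\begin{proof}
The tiers with $N_t\le\sqrt B$ occupy $\Lambda$ consecutive words, where $\E\Lambda^2=O(B)$. They cost at most $2$ if $\Lambda\le B$, and at most $\Lambda\le\Lambda^2/B$ otherwise. Their expected cost is $O(1)$.

Put $L=\log_BN_s$. There are $O(\log(2+L))$ tiers with $\sqrt B<N_t\le N_s$. Condition on the tiers of all items. This fixes the sets $S_t$ and $I_t$ and the sizes and positions of the tables. It does not affect $\theta$, the levels or the offsets. So Lemma~\ref{lem:walk} applies to each of these tiers with $I=I_t$. By Lemma~\ref{lem:tiers}, \eqref{eq:tables} and Jensen's inequality, tier $t$ has expected cost at most
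\[
c'_B\log_B(N_t/N_{t-1})+O(\log(2+L)).
\]
The sum telescopes to at most $c'_BL+O(\log^2(2+L))\le(c'_B+\gamma)L+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Access.} Let $s\ge0$ be the least index with $N_s\ge1/v_x$. Then $\tau_x\le s$ for every value of $U_x$, and
\[
\log N_s\le(1+\gamma)\max\{1,\log(1/v_x)\}\le(1+\gamma)\log\min\{1/w_x,n\}+O(1).
\]
Lemma~\ref{lem:path} gives the coefficient $(1+\gamma)(c'_B+\gamma)$. For small $\gamma$ and $B\ge B_0$, this is at most $\log e+\eps$.

By \eqref{eq:length} and Lemma~\ref{lem:tiers}, the expected depth is at most $2\ln N_s+O(s+1)$. Since $s+1=O(\log(2+\log N_s))$, this is at most $(2+\gamma)\ln N_s+O(1)$, which gives the depth bound. The search path of a gap ends at one of its neighbors, so the same argument applies to it with the smaller of their scores.

\emph{Construction.} Compute the tiers, build $\T$ by the stack algorithm, and build the tables by Lemma~\ref{lem:update}. The expected cost is $O(n+\sum_tR_t)=O(n)$ for every $\psi$.

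\emph{Insertion and deletion.} Over the choice of $\psi$, the value $\bar n$ changes with probability $O(1/n)$. In that case we rebuild everything, which contributes $O(1)$ to the expected cost.

Otherwise no other item changes its tier. Condition on $\phi,\psi,U_x$. Define $s$ as above for the item of score $w^*$, and let $t=\tau_x\le s$. The update paths in $\T$ end at $x$ or at its neighbors, so they stay in tiers $0,\dots,s$. By Lemma~\ref{lem:path}, performing the rotations in the old layout costs $O(1+\log_BN_s)$.

Next we update tier $t$. If $R_t$ is unchanged, Lemma~\ref{lem:update} and \eqref{eq:tables} bound the expected cost by $O(1+\log_BN_t)$. The size $R_t$ changes only if $|S_t|>8N_t$ in the state containing $x$. We then rebuild table $t$ and shift tables $t-1,\dots,0$. Given the tiers, this takes $O(\Lambda_t)$ expected accesses, with $\Lambda_t$ measured in the same state. By Cauchy--Schwarz and \eqref{eq:tables}, it contributes $O(N_t)e^{-\Omega(N_t)}=O(1)$.

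\emph{Changing a score.} If $\tau_x$ is unchanged, we only overwrite the score. Otherwise we rotate $x$ in $\T$, delete it from one table and insert it into another. Let $s$ be the larger of the two tiers. Apart from $O(1)$ nodes, the rotations stay in tiers $0,\dots,s$. As above, the expected cost given $\phi,\psi,U_x$ is $O(1+\log_BN_s)$.

Fix $\psi$ and $U_x$. Let $z\le z'$ be the two values of $\log(U_x/v_x)$, and let $\Delta=z'-z\le|\log(w'/w)|$. The tier changes only if $(1+\gamma)^{t+\phi}\in[z,z')$ for some $t\ge0$. In that event $z'>1$ and $\log N_s\le(1+\gamma)z'$, so the cost is $O(1+z'/\log B)$. If $z\le z'/2$, then $z'\le2\Delta$. If $z>z'/2$, the event has probability at most $\log_{1+\gamma}(z'/z)=O(\Delta/z')$ over $\phi$. In both cases the expected cost is $O(1+\Delta/\log B)$.

\emph{Known block size.} The randomness of $\theta$ was used only in \eqref{eq:loge}. Fix $\theta$ so that some $\lambda_j$ equals $\log B^*/(1+3\gamma)$. Then $1/\lambda=1/b$ for $B=B^*$, and $1/\lambda<2/b$ for every $B\ge B_0$. This replaces $\log e$ by $1$ and by $2$, respectively.

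\emph{Unique representation.} The tiers, table sizes, homes, placements and record fields are all functions of the current items, their scores and the random values. Every operation restores exactly this state.
\end{proof}

\section{Static Optimality and Robustness Guarantees}\label{sec:static}

Consider $m$ accesses $x(1),\dots,x(m)$ to a fixed set of $n$ items, in which $x$ occurs $m_x$ times. Let $p_x=m_x/m$ and $\Ent(p)=\sum_xp_x\log(1/p_x)$. For a predicted distribution $\hat p$, let $D_{\mathrm{KL}}(p\|\hat p)=\sum_xp_x\log(p_x/\hat p_x)$. The following sharpens the cross-entropy bound of~\cite{CCSC} and limits the damage of arbitrarily bad predictions.

\begin{corollary}\label{cor:kl}
With positive scores $w_x=\hat p_x$, the expected average cost of an access is, for every $B$, at most
\[
c_B\,\frac{\min\{\Ent(p)+D_{\mathrm{KL}}(p\|\hat p),\ \log n\}}{\log B}+O(1).
\]
\end{corollary}
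\begin{proof}
Average part~1 of Theorem~\ref{thm:main} over $p$, and use $\sum_xp_x\log(1/\hat p_x)=\Ent(p)+D_{\mathrm{KL}}(p\|\hat p)$.
\end{proof}

Small score changes cost $O(1)$, so the tree can also learn the frequencies itself without losing the leading constant.

\begin{corollary}
Without predictions, and starting from the sorted items, the sequence can be served online at expected total cost $c_B\,m\,\Ent(p)/\log B+O(m+n)$ for every $B$. This includes all restructuring.
\end{corollary}
\begin{proof}
Let $a_x$ be one plus the number of accesses to $x$ so far. Let $W$ be the least power of two that is at least $\sum_xa_x$, and use the scores $a_x/W$. Rebuild whenever $W$ changes. All constructions together cost $O(n+n\log(1+m/n))=O(m+n)$. Every other access changes one score by a factor of at most two, at expected cost $O(1)$.

With $a_{x(i)}$ measured just before access $i$, that access costs at most $c_B\log_B((n+i-1)/a_{x(i)})+O(1)$. The claim follows from
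\[
\prod_{i=1}^m\frac{n+i-1}{a_{x(i)}}=\binom{n+m-1}{m}\frac{m!}{\prod_xm_x!}\le2^{n+m}\,2^{m\Ent(p)}.\qedhere
\]
\end{proof}

\section{Analysis of Other Layouts}\label{sec:lower}

No other BST or layout has a smaller constant, even if it is static and is designed with full knowledge of $p$. For uniform $p$ this is due to Bender et al.~\cite{Cost}. A coding argument extends their averaging over block sizes to other distributions. Here the blocks of size $B$ are the address intervals $[iB,(i+1)B)$.

\begin{theorem}\label{thm:lower}
Let $p$ be a distribution on $n\ge4$ items with $\mathcal E=\Ent(p)\ge\log\log n$. Take any randomized choice of a BST and of distinct addresses for its nodes. There is a power of two $B$, with $\log B=\Theta(\sqrt{\mathcal E\log\log n})$, for which the search path of $x\sim p$ meets in expectation at least
\[
\Bigl(\log e-O\bigl(\sqrt{(\log\log n)/\mathcal E}\bigr)\Bigr)\frac{\mathcal E}{\log B}
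\]
distinct blocks.
\end{theorem}
\begin{proof}
Let $a=\lceil\sqrt{\mathcal E\log\log n}\rceil$, and fix the tree and the addresses. A node is \emph{$b$-new} if its block of size $2^b$ contains none of its proper ancestors. A $b$-new node is also $b'$-new for all $b'\le b$. The number $M_b$ of $b$-new nodes on the path to $x$ is the number of blocks of size $2^b$ that the path meets.

We give a prefix-free code for $x$. The first bit says whether $M_a>\log n$. If so, we write $x$ directly in $\lceil\log n\rceil\le M_a$ bits.

Otherwise, cut the path before each $2a$-new node. This gives $M_{2a}\le M_a$ segments, which we encode in order. Consider a segment with first node $u$ and last node $u'$. Let $c\in[a,2a]$ be the least integer such that no node of the segment after $u$ is $c$-new. Then $u'$ lies in one of the at most $\log n$ blocks of size $2^c$ met by the path from the root to $u$. The decoder already knows $u$, and hence these blocks. So $c+O(\log\log n)$ bits specify $c$, the node $u'$, and whether the path stops, goes left or goes right there.

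The node $u$ is $b$-new for all $a\le b<2a$. By the minimality of $c$, the segment contains a second $b$-new node for each $a\le b<c$. It therefore contributes at least $a+(c-a)=c$ to $\sum_{b=a}^{2a-1}M_b$.

The expected length of a prefix-free code is at least the entropy. Averaging also over the tree and the addresses gives
\[
\mathcal E\le\sum_{b=a}^{2a-1}\E M_b+O(\log\log n)\,\E M_a .
\]
Let $\mu=\max_{a\le b<2a}b\,\E M_b/\mathcal E$. Since $\sum_{b=a}^{2a-1}1/b\le\ln2+1/a$, we get
\[
1\le\mu\bigl(\ln2+O((\log\log n)/a)\bigr).
\]
Take $B=2^b$ for a maximizing $b$.
\end{proof}

If $\Ent(p)=\omega(\log\log n)$, then both $B$ and $\Ent(p)/\log B$ tend to infinity in Theorem~\ref{thm:lower}. Thus neither a threshold $B_0$ nor an additive constant allows a coefficient below $\log e$ in Theorem~\ref{thm:main} or Corollary~\ref{cor:kl} for all block sizes at once.

\end{document}
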